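\documentclass[conference]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amsthm}
\usepackage{amsfonts}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\fC}{\mathfrak{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\dist}{\mathrm{dist}}

\begin{document}

\title{Secure Network Coding on Meshes and Grids with a Constant Fraction of Randomly Wiretapped Edges}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study networks in which every node may generate keys and every edge is wiretapped independently with probability $p$, at locations unknown to the nodes. Perfect secrecy must hold except with a prescribed probability over the locations. The number of wiretaps can far exceed the min-cut $\lambda$. We show that secrecy is nevertheless almost free for small $p$ on meshes, i.e., networks of polynomial growth whose cycles are generated within small strongly connected subgraphs. The multicast rate $(1-\eta)\lambda-O(\log|\cE|)$ is achievable, where $\cE$ is the edge set and $\eta\to0$ as $p\to0$. For the acyclic $n\times n$ grid and every fixed $p$, we show that the cut-set bound that counts backward edges is tight up to an absolute constant factor and an additive $o(n)$. The secrecy capacity of the grid is $\Theta(n)$ for $p<1/2$, is $o(n)$ for $p\ge1/2$, and is $(2-\Theta(\sqrt p))n$ for small $p$. It stays bounded if only the source generates keys.
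\end{abstract}

\section{Introduction}
Suppose that a source $S$ sends a message through a network of noiseless unit capacity edges, and that some of the edges are read by a wiretapper who must learn nothing about the message. Cai and Yeung \cite{CY} solved this problem when the wiretapper may choose any $z$ edges and all keys are generated at $S$. The secrecy capacity is then $\lambda-z$, where $\lambda$ is the min-cut. Each wiretap costs one unit of rate wherever it is placed. In a large network the number of edges is often much greater than $\lambda$, and a small fraction of compromised edges then leaves no rate at all.

Keys generated inside the network can do better, but their power is poorly understood. Huang, Ho, Langberg and Kliewer \cite{HHLK14} observed that such keys make the backward edges of a cut useful. They gave an explicit cut-set bound that accounts for these edges, and showed that it is attained on a network built around any given cut. In general the secrecy capacity is as hard to find as the multiple-unicast capacity region \cite{HHLK18}, and ignorance of the wiretap set can cost rate \cite{Cui}. On the positive side, the capacity of acyclic unicast networks with a single key-generating node and any $z$ wiretaps is known \cite{CLE}. Jain \cite{Jain} showed that, if all nodes can reach the sink, one symbol can be sent securely whenever the wiretapped edges do not contain an undirected cut; see also \cite{Ando}. These results leave open whether a large network can operate near its cut-set bound when wiretaps are spread all over it.

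This paper gives a positive answer for random wiretap sets on two classes of networks. Each edge is wiretapped with probability $p$, the code does not depend on the outcome, and perfect secrecy must hold with probability at least $1-\delta$. The first class consists of \emph{meshes}, defined in Section II. It includes two-way grids of any dimension $d$ whose terminals are disjoint connected regions. On a mesh we achieve the multicast rate
\[
\bigl(1-O(p^{1/d}\log(2/p))\bigr)\lambda-3\log(|\cE|/\delta),
\]
where the implied constant does not depend on the size of the network or on the number of sinks.

The second class is the acyclic $n\times n$ grid, where we treat every $p$. We show that the cut-set bound, evaluated as if the wiretap set were known, is achievable up to an absolute constant factor and an additive $o(n)$. The capacity is linear in $n$ exactly when $p<1/2$. This is the threshold of undirected percolation, although the network is directed, and backward edges are indispensable near it. For small $p$ the fraction of the min-cut that is lost is $\Theta(\sqrt p)$. By comparison, keys at the source alone give rate at most $4/p$. Running Jain's scheme in disjoint strips loses a logarithmic factor, because long strips of less than logarithmic width are likely to be cut.

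The main idea is as follows. In a linear code, adding a random multiple of a zero-message transcript does not disturb decoding. We let the multiplier vary from one region of the network to another, so that each region gains a fresh key. Only the nodes on the boundary of a region need to learn anything, namely the jump of the multiplier. The cost is therefore proportional to the size of the boundaries. We repeat this at all scales, with small regions also protecting the key traffic of large ones, and the costs form a convergent series.

Random leakage of wires has been studied for private circuits \cite{ISW,Ajtai,AIS}, where the designer may enlarge and rewire the circuit. Here the topology and the capacities are given. Unknown eavesdropper locations have also been studied in large wireless networks \cite{Capar}. Our treatment of wiretaps scale by scale follows an idea of G\'acs \cite{Gacs} from fault tolerance, a field in which hierarchical schemes of constant rate are known \cite{GB}. We also use the random partitions of \cite{CKR}, a parity argument for cuts in the style of Tim\'ar \cite{Timar}, and the random splitting of symbols that underlies \cite{Jain,Ando}.

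\section{Models}
Let $\cG=(\cV,\cE)$ be a directed network with unit capacity edges, connected when directions are ignored. Parallel edges and cycles are allowed. The source $S$ has a uniform message $M$ that every sink must decode without error, and $\lambda$ is the smallest min-cut from $S$ to a sink. Every node has its own independent keys.

A code is a fixed finite schedule of transmissions. In each of them, the tail of an edge sends one symbol computed from its keys, the symbols it received earlier and, at $S$, the message. If no edge carries more than $N$ symbols, the code achieves rate $H(M)/N$, with entropy measured in symbols. Edge delays cost nothing asymptotically, since independent copies of a code can be pipelined. The code is \emph{secure against} $A\subset\cE$ if $I(M;X(A))=0$, where $X(A)$ denotes all symbols sent on $A$.

The wiretap set $A$ is drawn once, independently of the message and keys. Let $0<p<1$. We call $A$ \emph{$p$-bounded} if $\Pr\{F\subset A\}\le p^{|F|}$ for all $F\subset\cE$. The main example is \emph{independent wiretapping}, in which each edge belongs to $A$ independently with probability $p$. Fix $0<\delta\le1/2$. The secrecy capacity $\fC$ is the supremum of the rates of codes that are secure against $A$ with probability at least $1-\delta$. In the language of \cite{HHLK14}, the code must be perfectly secret for a collection of wiretap sets of total probability at least $1-\delta$. We write $\log$ for the binary logarithm.

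Our converses hold for all codes. Our constructions are linear over a finite field $\F$ of characteristic 2, with uniform keys. For a linear code, let $\xi(m,\rho)$ be the \emph{transcript}, i.e., the vector of all transmitted symbols when the message is $m$ and the keys are $\rho=(\rho_v)_{v\in\cV}$. Let $\xi_e$ be the part sent on $e$. Given $M=m$, the vector $X(A)$ is uniform on a coset of a fixed subspace. Hence the code is secure against $A$ if and only if
\begin{equation}\label{crit}
\text{for every $m$ there is $\rho$ with }\xi(m,\rho)=0\text{ on }A.
\end{equation}
This is a rank condition, so we may extend $\F$ at will. We may also replace a code by several independent copies of it, which changes neither its rate nor the sets it is secure against.

\emph{Meshes.} Consider a family of strongly connected subgraphs of $\cG$, called \emph{patches}. Two edges are adjacent if some patch contains both. Let $\dist$ be the resulting distance on $\cE$, possibly infinite, and let $B(e,r)=\{f:\dist(e,f)\le r\}$. For $b,d\ge1$, the network is a \emph{$(b,d)$-mesh} if the patches can be chosen so that:
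\begin{itemize}
\item[M1)] Ignoring directions, every cycle of $\cG$ is a sum modulo 2 of cycles each of which lies in a patch.
\item[M2)] $|B(e,r)|\le br^d$ for all $e\in\cE$ and $r\ge1$.
\end{itemize}
Node degrees are not restricted. For example, take a box in $\mathbb{Z}^d$, $d\ge2$, with two opposite edges between neighbors and the unit squares as patches. Contract disjoint connected sets of nodes to form the source and the sinks, and delete the loops. Every cycle of the result is the image of a cycle of the box, and distances do not decrease. So this is a mesh with $b$ depending only on $d$.

\emph{The grid.} The network $\cG_n$ has one sink $D$ and relays $(x,y)$ for $1\le x,y\le n$. It is the union of the $n$ rows $S\to(1,y)\to\dots\to(n,y)\to D$ and the $n$ columns $S\to(x,1)\to\dots\to(x,n)\to D$. It is acyclic and has $\lambda=2n$. The \emph{position} of an edge is its tail, except that the first edges of row $y$ and column $x$ have positions $(0,y)$ and $(x,0)$.

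\section{Cut-set Bound}
On any network $\fC\le\lambda$, which is the only upper bound we need for meshes. This section evaluates a bound with backward edges on the grid. We start with a lemma.

For a sink $D$, let $\kappa(A)$ be the minimum, over all cuts separating $S$ from $D$, of the number of edges outside $A$ that cross the cut in either direction. By Menger's theorem, $\kappa(A)$ is the largest number of edge-disjoint undirected paths from $S$ to $D$ that avoid $A$. The following is the bound of \cite[Theorem 1]{HHLK14} with the rank term replaced by the number of backward edges. We include a direct proof.

\begin{lemma}\label{cut}
A code that is secure against $A$ has rate at most $\kappa(A)$.
\end{lemma}
\begin{proof}
Let $Y$ be all symbols that cross a cut. Each value of $Y$ imposes one condition on the message and keys on the side of $S$, and a separate condition on the keys on the side of $D$. So given $Y$, the message is independent of the latter keys. These keys and $Y$ determine the view of $D$, hence $H(M|Y)=0$. Therefore $H(M)=H(M|X(A))\le H(Y|X(A))$, which is at most $N$ times the number of crossing edges outside $A$.
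\end{proof}

Assume independent wiretapping for the rest of this section, and let $\mu_n=\mathbb{E}\,\kappa(A)$ in $\cG_n$. A \emph{crossing} of a rectangle in $\mathbb{Z}^2$ is an undirected path of untapped edges inside it that joins two opposite sides. Let $q(w)$ be the probability that a rectangle $w$ nodes wide and $4w$ nodes long has no lengthwise crossing. Fix the constants
\[
p_0=(48\cdot32)^{-2},\qquad q_0=p_0^7/3 .
\]
Let $w(p)$ be the least $w\ge1$ with $q(w)\le q_0$, or $\infty$ if there is none. We use three facts about bond percolation on $\mathbb{Z}^2$.
\begin{itemize}
\item[P1)] If $p<1/2$ then $q(w)\to0$ as $w\to\infty$, and if $p\ge1/2$ then $q(w)\ge1/2$ for all $w$ (Kesten's theorem, exponential decay and duality; see \cite{Grimmett}). So $w(p)<\infty$ exactly when $p<1/2$.
\item[P2)] If a rectangle is crossed in a given direction with probability $\tau$, it has $k$ edge-disjoint such crossings with probability at most $\tau^k$ (the van den Berg--Kesten inequality \cite{Grimmett}).
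\item[P3)] There is an increasing homeomorphism $\psi$ of $[0,1]$, independent of $p$ and of the integer $a\ge1$, with the following property. If $[-8a,8a]\times[-a,a]$ is crossed the short way with probability $\tau$, then it is crossed the long way with probability at least $\psi(\tau)$ (the Russo--Seymour--Welsh theorem, in the form of \cite[Theorem 1]{KT}).
\end{itemize}

\begin{theorem}\label{conv}
Consider $\cG_n$ under independent wiretapping, with $p$ and $\delta$ fixed.
\begin{enumerate}
\item $\fC\le2\mu_n$, and $\limsup_n\mu_n/n\le c_0/w(p)$ for an absolute constant $c_0$.
\item $\fC\le(2-\sqrt p/4)n$ for all large $n$.
\item If the relays generate no keys, no rate above $4/p$ is achievable.
\end{enumerate}
\end{theorem}
\begin{proof}
1) If a code of rate $R$ is secure with probability at least $1/2$, then $\Pr\{\kappa(A)\ge R\}\ge1/2$ by Lemma \ref{cut}. Hence $R\le2\mu_n$.

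Let $3\le w<w(p)$ and $a=\lfloor(w-1)/2\rfloor\ge w/4$. The rectangle in P3 is at most $w$ nodes wide and at least $4w$ nodes long, so it is crossed the long way with probability less than $1-q_0$. It is thus crossed the short way with probability at most $1-q_1$, where $q_1=1-\psi^{-1}(1-q_0)>0$. The same holds for a rectangle with side lengths $2a$ and $6a$. By P2, the largest number of edge-disjoint short crossings of the latter has mean at most $1/q_1$.

Every undirected path from $S$ to $D$ visits the diagonal $x+y=n+1$. At most $6a$ diagonal nodes $v$ fail to satisfy $v+[-3a,3a]^2\subset[1,n]^2$, and at most $12a$ edge-disjoint paths visit them. Cover the other diagonal nodes by at most $n/a$ squares $v+[-a,a]^2$ centered at such nodes. A path from one of these squares to $D$ reaches the boundary of $v+[-3a,3a]^2$. It therefore contains a short crossing of one of the four $2a\times6a$ rectangles that surround the square. Hence
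\[
\mu_n\le12a+\frac{4n}{aq_1},\qquad \limsup_n\frac{\mu_n}{n}\le\frac{16}{q_1w}.
\]
If $w(p)=\infty$, let $w\to\infty$. If $4\le w(p)<\infty$, take $w=w(p)-1$. If $w(p)\le3$, use $\mu_n\le2n$. In each case $c_0=32/q_1$ suffices.

2) Let $u=\lceil p^{-1/2}\rceil\le2p^{-1/2}$. Place $\lfloor n/u\rfloor$ squares of $u\times u$ relays along the diagonal $x+y=n+1$, no two sharing a row or column. Independently, each contains the tail of a tapped row edge with probability at least $1-1/e$. With probability tending to 1, at least $\sqrt p\,n/4$ squares do. Choose one such tail $(x_k,y_k)$ in each of them, so that $x_k$ increases and $y_k$ decreases with $k$.

Consider the cut whose source side consists of $S$ and all $(x,y)$ with $x\le x_k$ and $y\le y_k$ for some $k$. Each row and each column crosses it exactly once, and all the chosen edges cross it. So $\kappa(A)\le(2-\sqrt p/4)n$. For large $n$, a code that is secure with probability at least $1/2$ is secure against some such $A$, and Lemma \ref{cut} applies.

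3) For $1\le k\le n$, let layer $k$ consist of the edges whose positions have coordinate sum $k$. Let $Y_k$ be the symbols on layer $k$, and let $Z_k$ be the tapped symbols on layers $1,\dots,k$. Put $h_k=\mathbb{E}\,H(Y_k|Z_k)$, where the mean is over $A$, and $h_0=0$. Order the edges of layer $k$ and write $X_e$ for the symbols on $e$. The chain rule gives
\[
H(Y_k|Z_k)\le\sum_{e\notin A}H\bigl(X_e\,\big|\,(X_f)_{f<e},Z_{k-1}\bigr),
\]
where $e$ and $f$ range over the layer. Averaged over the wiretaps in layer $k$, the right side equals $(1-p)H(Y_k|Z_{k-1})$.

Without relay keys, $Y_k$ is determined by $Y_{k-1}$ and the symbols on two source edges. So $h_k\le(1-p)(h_{k-1}+2N)$, and $h_n\le2N/p$. The message is a function of $Y_n$. Whenever the code is secure against $A$, we thus have $H(M)=H(M|Z_n)\le H(Y_n|Z_n)$. This happens with probability at least $1/2$, so $H(M)\le4N/p$.
\end{proof}

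\section{Achievability}
We now construct linear codes that approach these bounds. The two theorems below are our main results.

\begin{theorem}\label{mesh}
For all $b,d\ge1$ there is a constant $\gamma=\gamma(b,d)$ such that, for every $(b,d)$-mesh with any number of sinks and every $p$-bounded wiretap set,
\[
\fC\ge\bigl(1-\gamma\,p^{1/d}\log(2/p)\bigr)\lambda-3\log(|\cE|/\delta).
\]
\end{theorem}

\begin{theorem}\label{grid}
Consider $\cG_n$ with $p$ and $\delta$ fixed and $n\to\infty$.
\begin{enumerate}
\item For every $p$-bounded wiretap set, $\fC\ge(2-c_1\sqrt p)n-o(n)$, where $c_1$ is an absolute constant.
\item Under independent wiretapping, $\fC\ge n/(4w(p))-o(n)$.
\end{enumerate}
\end{theorem}

Theorems \ref{conv} and \ref{grid}, together with P1, give the following.

\begin{cor}\label{threshold}
There is an absolute constant $c>0$ such that, for $\cG_n$ under independent wiretapping with any fixed $p$ and $\delta$,
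\[
c\,\mu_n-o(n)\le\fC\le2\mu_n .
\]
Moreover $\fC=\Theta(n)$ if $p<1/2$, and $\fC=o(n)$ if $p\ge1/2$.
\end{cor}

Backward edges are essential here. The critical probability of oriented percolation on $\mathbb{Z}^2$ exceeds $1/2$ \cite{Durrett}. So for $p$ slightly below $1/2$, the expected number of nodes on the diagonal $x+y=n+1$ that have a directed untapped path to $D$ is $o(n)$. By Menger's theorem there is then, with high probability, a cut with only $o(n)$ untapped forward edges. Yet $\Theta(n)$ secret symbols cross it.

We first develop the two lemmas that the proofs share.

\subsection{Refreshing a linear code}
A \emph{mask} is a linear code without a message, at the end of which each node $v$ holds a value $\varphi_v(e)\in\F$ for each edge $e$ incident to it. These values are linear functions of the keys and received symbols of $v$. We require that for every choice of keys there be a function $k:\cE\to\F$ and constants $c_v$ with
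\begin{equation}\label{profile}
k(e)=\varphi_v(e)+c_v\quad\text{whenever $e$ is incident to $v$}.
\end{equation}
Any such $k$ is a \emph{profile} for these keys. Thus $v$ knows the profile on its own edges up to an additive constant, which it need not know.

For disjoint $L,L'\subset\cE$, the mask \emph{isolates $L$ from $L'$} if, for some choice of keys, all its symbols on $L\cup L'$ are zero and some profile equals 1 on $L$ and 0 on $L'$.

\begin{lemma}\label{refresh}
Given a linear code $\Pi$ and a finite list of masks, there is a linear code $\Pi'$ over an extension field with the same number of message symbols and the following properties. On each edge it sends as many symbols as $\Pi$ and the masks together. It is secure against every disjoint union $A=A'\cup L_1\cup\dots\cup L_g$, $g\ge0$, such that
\begin{enumerate}
\item $\Pi$ is secure against $A'$ and against each $L_l$ separately;
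\item for each $l$, the number of masks that isolate $L_l$ from $A\setminus L_l$ is at least the number of symbols that $\Pi$ sends on $L_l$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $W$ be the space of zero-message transcripts of $\Pi$, and let $W|_L$ be its restriction to $L\subset\cE$. For the $i$-th mask choose a fixed, public vector $\alpha^i=\xi(0,\rho^i)\in W$. We want that, for every $L$, any $\dim W|_L$ of the $\alpha^i$ restrict to a basis of $W|_L$. This asks that finitely many nonzero polynomials in the $\rho^i$ not vanish, which can be arranged after extending $\F$.

The code $\Pi'$ first runs all masks with independent keys. It then runs $\Pi$, except that node $v$ adds $\sum_i\varphi^i_v(e)\alpha^i_e$ to what it sends on an outgoing edge $e$, and subtracts the same expression from what it receives on an incoming edge $e$.

Fix the keys of the masks, with profiles $k^i$ and constants $c^i_v$ as in (\ref{profile}). Write the keys that $v$ uses in the second phase as $\rho_v+\sum_ic^i_v\rho^i_v$. This defines $\rho$, and every $\rho$ arises from some choice of keys. We claim that the second phase sends on each edge $e$ the vector
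\begin{equation}\label{new}
\xi_e(m,\rho)+\sum_ik^i(e)\,\alpha^i_e .
\end{equation}
Suppose this holds for all symbols sent so far. After its subtraction, $v$ has exactly the view it would have in the run of $\Pi$ with message $m$ and keys $\rho+\sum_ic^i_v\rho^i$. The transcript of that run is $\xi(m,\rho)+\sum_ic^i_v\alpha^i$. So $v$ computes its next symbol according to this transcript, and its addition yields (\ref{new}). The claim follows by induction. The same description of the views shows that every sink decodes $m$.

It remains to verify (\ref{crit}) for $A$. Given $m$, choose $\rho$ so that $\xi=\xi(m,\rho)$ vanishes on $A'$. As $\Pi$ is secure against $L_l$, some transcript with message $m$ vanishes on $L_l$. Subtracting it from $\xi$ shows that $\xi|_{L_l}\in W|_{L_l}$. By 2) and the choice of the $\alpha^i$, there are scalars $\beta_{il}$, zero unless mask $i$ isolates $L_l$ from $A\setminus L_l$, such that
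\[
\xi+\sum_i\beta_{il}\alpha^i=0\quad\text{on }L_l .
\]
Give mask $i$ the linear combination, with coefficients $\beta_{il}$, of the keys that isolate the sets $L_l$. Its symbols on $A$ vanish, and it has a profile equal to $\beta_{il}$ on each $L_l$ and to 0 on $A'$. Hence (\ref{new}) vanishes on all of $A$.
\end{proof}

We say that $\Pi'$ is obtained by \emph{refreshing} $\Pi$. The case $g=0$ shows that refreshing never destroys security against any set.

\subsection{Clusters of wiretaps}
Here $\dist$ may be any pseudometric on $\cE$ that satisfies M2. Fix an integer $s\ge1$ with
\begin{equation}\label{small}
2^{d+5}\,b\,s^d\,p\le1,
\end{equation}
and for $j\ge0$ put $s_j=2^js$ and $t_j=(j+1)(j+2)$. Then
\begin{equation}\label{sums}
\sum_j\frac1{t_j}=1,\quad\sum_j\frac{t_j}{2^j}=16,\quad\sum_j\frac{(j+1)t_j}{2^j}=64 .
\end{equation}
Let $J\ge1$ be least with $t_{J-1}\ge\log(|\cE|/\delta)$, and let $z=t_{J-1}$. Since $t_0=2$ and $t_j\le3t_{j-1}$, we have $z\le3\log(|\cE|/\delta)$.

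Let $A_0=A$. Given $A_j$, join two of its elements if their distance is at most $s_j$, and call the components \emph{$j$-clusters}. Let $A_{j+1}$ be the union of the $j$-clusters with more than $t_j$ elements.

\begin{lemma}\label{sparse}
If $A$ is $p$-bounded, then $\Pr\{A_J\ne\emptyset\}\le\delta$.
\end{lemma}
\begin{proof}
If $A_J\ne\emptyset$, some $(J-1)$-cluster $L$ has size $\ell>z$. A $j$-cluster that survives into $A_{j+1}$ lies inside one $(j+1)$-cluster. So for each $j<J$, the set $L$ is a union of $j$-clusters of size more than $t_j$, and there are fewer than $\ell/t_j$ of them.

Build a spanning tree of $L$ in stages $j=0,\dots,J-1$. In stage $j$, add links of length at most $s_j$ until each $j$-cluster in $L$ is connected, and give these links the label $j$. Fewer than $\ell/t_j$ links have a label above $j$. By (\ref{sums}), the labels sum to less than $\ell$.

We count the sets of size $\ell$ that have such a tree. There are $|\cE|$ choices of a root, at most $4^\ell$ shapes of a rooted ordered tree, and at most $4^\ell$ labelings with sum less than $\ell$. A vertex joined to its parent by a link of label $j$ can be chosen in at most $2^{jd}bs^d$ ways. So there are at most $|\cE|(2^{d+4}bs^d)^\ell$ such sets. Each lies in $A$ with probability at most $p^\ell$. By (\ref{small}), the total probability is at most $|\cE|\sum_{\ell>z}2^{-\ell}=|\cE|2^{-z}\le\delta$.
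\end{proof}

Call a list of masks \emph{$(j,N)$-adequate} if, whenever $|L|\le t_j$ and $\dist(L,L')>s_j$, at least $t_jN$ of them isolate $L$ from $L'$.

\begin{cor}\label{scheme}
Let $\Pi_J$ be a linear code that is secure against every set of at most $z$ edges. For $j=J-1,\dots,0$, suppose that $\Pi_{j+1}$, possibly after being replaced by several copies, sends at most $N_j$ symbols per edge, and let $\Pi_j$ be obtained by refreshing it with a $(j,N_j)$-adequate list. If $A$ is $p$-bounded, then $\Pi_0$ is secure against $A$ with probability at least $1-\delta$.
\end{cor}
\begin{proof}
Every $\Pi_j$ is secure against any $z$ edges. Suppose that $A_J=\emptyset$, so that $\Pi_J$ is secure against $A_J$. The set $A_j$ consists of $A_{j+1}$ and of clusters $L$ with $|L|\le t_j\le z$ and $\dist(L,A_j\setminus L)>s_j$. By Lemma \ref{refresh} and downward induction, $\Pi_j$ is secure against $A_j$. Now apply Lemma \ref{sparse}.
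\end{proof}

\subsection{Meshes}
It remains to find adequate lists that send few symbols. Consider a partition of $\cE$ into \emph{cells}. Call $e$ \emph{exposed} if $B(e,1)$ meets more than one cell.

\begin{lemma}\label{meshmask}
In a $(b,d)$-mesh, every partition into cells of diameter at most $\sigma-1$ gives a mask with the following properties. It sends at most $b$ symbols on each exposed edge and none on the other edges. It isolates $L$ from $L'$ whenever $L$ has no exposed edge and $\dist(L,L')>\sigma$.
\end{lemma}
\begin{proof}
For a cell $Q$, let $\cG_Q$ be the graph on $\cV$ formed by the patches that have edges both in $Q$ and outside $Q$. Each component $P$ of $\cG_Q$, possibly a single node, is strongly connected. One node of $P$ draws a key $\omega_{Q,P}$ and sends it to all of $P$ along a directed tree in $\cG_Q$. If $e\in Q$ is incident to $v\in P$, set $\varphi_v(e)=\omega_{Q,P}$. If an edge $e$ lies in $\cG_Q$, then $e$ is exposed and $Q$ meets $B(e,1)$. Since $|B(e,1)|\le b$, the number of symbols is as claimed.

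By linearity it suffices to find a profile when one key $\omega_{Q,P}$ is 1 and the others are 0. Write $\partial P$ for the set of edges with exactly one end in $P$. Consider a cycle inside a patch. If the patch belongs to $\cG_Q$, the cycle misses $\partial P$. Otherwise the cycle lies inside $Q$ or misses $Q$. Since every cycle meets $\partial P$ in an even number of edges, in all cases this cycle meets $Q\cap\partial P$ in an even number of edges.

By M1 the same is true of every cycle of $\cG$. Hence $Q\cap\partial P=\partial U$ for some $U\subset\cV$. In characteristic 2, the expression
\[
k(e)=\mathbf 1_Q(e)\mathbf 1_P(v)+\mathbf 1_U(v)
\]
then has the same value for both ends $v$ of $e$, and it satisfies (\ref{profile}).

To isolate $L$, set $\omega_{Q,P}=1$ for all $P$ if $Q$ meets $L$, and set the other keys to 0. The indicator of the union of these cells is a profile, with all $c_v=0$. It is 1 on $L$ and 0 on $L'$. Nonzero symbols travel only within distance $\sigma$ of $L$, hence not on $L'$, and $L$ carries no symbols.
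\end{proof}

The next lemma is the standard construction of \cite{CKR}.

\begin{lemma}\label{partition}
In a $(b,d)$-mesh, for every integer $\sigma\ge4$ there is a finite list of partitions into cells of diameter at most $\sigma-1$ such that each edge is exposed in at most a fraction $8\ln(b\sigma^d)/\sigma$ of them.
\end{lemma}
\begin{proof}
Let $u=\lfloor(\sigma-1)/2\rfloor\ge\sigma/4$. The list has one partition for each $r\in\{1,\dots,u\}$ and each ordering of $\cE$. Assign every edge to the first edge within distance $r$ of it, and group the edges by their assignments. If the first edge of $B(e,r+1)$ lies in $B(e,r-1)$, then all of $B(e,1)$ is assigned to it. So for given $r$, the fraction of orderings that expose $e$ is at most
\[
1-\frac{|B(e,r-1)|}{|B(e,r+1)|}\le\ln\frac{|B(e,r+1)|}{|B(e,r-1)|}.
\]
The sum over $r$ telescopes to at most $2\ln(b\sigma^d)$. Divide by $u$.
\end{proof}

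\begin{proof}[Proof (of Theorem \ref{mesh})]
Let $s=\lfloor(2^{d+5}bp)^{-1/d}\rfloor$. If $s<4$, then $p$ is bounded below in terms of $b$ and $d$, and a large $\gamma$ makes the claim trivial. Otherwise put $\varepsilon_j=8\ln(bs_j^d)/s_j$. Since $\ln(bs_j^d)\le(j+1)\ln(bs^d)$, (\ref{sums}) gives
\[
\eta:=\sum_j2bt_j\varepsilon_j\le\frac{1024\,b\ln(bs^d)}{s}\le\gamma\,p^{1/d}\log(2/p)
\]
for a suitable $\gamma(b,d)$. We may assume that $\eta<1$ and $\lambda>z$. In particular $t_j\varepsilon_j\le1/2$ for all $j$.

We take $\Pi_J$ from the theorem of Cai and Yeung \cite{CY}. It states that an acyclic network with min-cut at least $h$ to every sink has, over every large enough field, a linear code that sends one symbol per edge, delivers $h-z'$ symbols, and is secure against any $z'$ edges. Unroll $\cG$ over $N$ time steps, representing the memory of each node by $\lambda N$ parallel edges per step. The result is acyclic. Its min-cuts are at least $\lambda(N-|\cV|)$, because $\lambda$ edge-disjoint paths can be started at each of $N-|\cV|$ times. With $z'=zN$ and $N$ large, we get a linear code on $\cG$ that is secure against any $z$ edges and has rate arbitrarily close to $\lambda-z$.

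Given $\Pi_{j+1}$, take the partitions of Lemma \ref{partition} with $\sigma=s_j$. By taking copies of $\Pi_{j+1}$, we may assume that its bound $N_j$ on the symbols per edge is a multiple of the number of partitions. Form a list of $2t_jN_j$ masks from Lemma \ref{meshmask}, using each partition equally often. A set of at most $t_j$ edges contains an exposed edge in at most a fraction $t_j\varepsilon_j\le1/2$ of the list. So the list is $(j,N_j)$-adequate.

The refreshed code sends at most $N_j(1+2bt_j\varepsilon_j)$ symbols per edge. Over all levels, the rate is thus multiplied by at least $\prod_j(1+2bt_j\varepsilon_j)^{-1}\ge1-\eta$. By Corollary \ref{scheme}, $\fC\ge(1-\eta)(\lambda-z)\ge(1-\eta)\lambda-z$.
\end{proof}

Neither M1 nor the logarithmic term can be dropped. If $S$ and $D$ are joined by $\lambda$ disjoint two-way paths of length $\lambda$, then for fixed $p$ and large $\lambda$ independent wiretapping cuts all the paths with high probability, so $\fC=0$. Next, consider a chain of $\lceil p^{-2\lambda}\rceil$ bundles, each consisting of $\lambda\ge2$ parallel two-way links. This is a $(6,1)$-mesh whose patches are the pairs of consecutive links in a bundle. With probability more than $1/2$ some bundle is entirely tapped. So $\fC=0$, although $\lambda=\Theta(\log|\cE|)$ for fixed $p$.

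\subsection{The grid}
The grid has no directed cycles, so it needs different masks. In this subsection the distance between two edges is the maximum-norm distance between their positions. Then $|B(e,r)|\le2(2r+1)^2\le18r^2$, and (\ref{small}) becomes $48s\sqrt p\le1$.

\begin{lemma}\label{gridmask}
Let $\Lambda$ be the part of a residue class modulo $\sigma$ that lies in $\{1,\dots,n\}$. There is a mask on $\cG_n$ that uses only the rows and columns indexed by $\Lambda$, sends one symbol on each of their edges, and isolates $L$ from $L'$ whenever $\dist(L,L')>\sigma$.
\end{lemma}
\begin{proof}
Cut $\{0,\dots,n\}$ into intervals just before each element of $\Lambda$. Each interval has at most $\sigma$ elements. Call a product of two intervals a \emph{tile}, and let $\theta:\{0,\dots,n\}^2\to\F$ be constant on tiles. The edge at position $(x,y)$ will carry
\begin{align*}
&\theta(x,y)+\theta(x-1,y)&&\text{if it lies in column }x\in\Lambda,\\
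&\theta(x,y)+\theta(x,y-1)&&\text{if it lies in row }y\in\Lambda.
\end{align*}

These symbols can be produced causally. The source draws $\theta$ on the tiles that meet the axes, which determines the symbols it sends. A relay with exactly one coordinate in $\Lambda$ forwards its symbol. A relay $(x,y)\in\Lambda^2$ draws the key $\theta(x,y)+\theta(x-1,y-1)$, thereby defining $\theta$ on the tile whose lower left corner it is. It adds this key to its row input to get its column output, and to its column input to get its row output. Every $\theta$ that is constant on tiles arises from some choice of keys.

Let $k(e)$ be the value of $\theta$ at the position of $e$. The source knows $k$ on its edges. A relay $(x,y)$ knows $k(e)+\theta(x,y)$ for each of its edges $e$, as this is zero or a symbol that it sends. The sink obtains $k(e)+\theta(n,n)$ for each of its edges by summing received symbols. These values define $\varphi$, and $k$ is a profile.

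Say that an edge at $(x,y)$ touches the tiles that contain $(x,y)$, $(x-1,y)$ or $(x,y-1)$. Its symbol and its profile value depend only on these tiles. Two edges that touch the same tile are within distance $\sigma$. So setting $\theta=1$ on the tiles touched by $L$, and $\theta=0$ elsewhere, isolates $L$ from $L'$.
\end{proof}

\begin{proof}[Proof (of Theorem \ref{grid})]
1) Let $s=\lfloor1/(48\sqrt p)\rfloor$. If $s<16$, a large $c_1$ makes the claim trivial, so assume $s\ge16$. For $j=0,\dots,J-1$ in turn, choose $t_j$ residue classes modulo $s_j$, disjoint from each other and from all earlier ones. This is possible because each modulus divides the next and $\sum_jt_j/s_j\le16/s\le1$. The classes contain at most $16n/s+Jz$ elements of $\{1,\dots,n\}$.

The rows and columns with the other indices are edge-disjoint paths from $S$ to $D$. Let $\Pi_J$ be the code of \cite{CY} on these paths that is secure against any $z$ edges. At level $j$, refresh with the $t_j$ masks of Lemma \ref{gridmask} given by the classes modulo $s_j$. This list is $(j,1)$-adequate. The masks and $\Pi_J$ use pairwise disjoint sets of edges, so every $\Pi_j$ sends at most one symbol per edge. By Corollary \ref{scheme}, $\Pi_0$ is secure with probability at least $1-\delta$. Its rate is at least
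\begin{equation}\label{gridrate}
2n-32n/s-(2J+1)z=(2-32/s)n-o(n).
\end{equation}
Since $1/s\le96\sqrt p$, this proves 1).

2) We may assume that $w=w(p)$ is finite. Let $n'=\lfloor n/w\rfloor$, and let $\Pi$ be the code of part 1) on $\cG_{n'}$ for $p_0$-bounded wiretap sets. It has $s=32$, so by (\ref{gridrate}) it delivers $n'-o(n)$ symbols. We simulate $\Pi$ on $\cG_n$.

Split $\{1,\dots,n\}$ into $n'$ intervals of lengths between $w$ and $2w$. This assigns a \emph{box} of relays of $\cG_n$ to each relay of $\cG_{n'}$. The boxes of $S$ and $D$ are $\{S\}$ and $\{D\}$. An edge $e=(u,u')$ of $\cG_{n'}$ corresponds to the bundle of edges of $\cG_n$ that lead, in the same direction, from the box of $u$ to the box of $u'$. Let $\Omega_e$ consist of this bundle and all edges inside the two boxes. Each edge of $\Omega_e$ will carry one symbol, called its $e$-symbol. So no edge carries more than four symbols.

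The nodes act in topological order. A node $v$ in the box of $u$ does the following.
\begin{itemize}
\item For each $e$ entering $u$, it sends fresh keys as the $e$-symbols on its outgoing edges in $\Omega_e$. Its \emph{share} of $e$ is the sum of all $e$-symbols on its incident edges.
\item It applies the linear map of $u$ in $\Pi$ to its shares, to fresh keys and, if $v=S$, to the message. This gives an output for each $f$ leaving $u$.
\item For each such $f$, it chooses the $f$-symbols on its outgoing edges in $\Omega_f$ uniformly, subject to all $f$-symbols on its incident edges summing to that output. It has at least one outgoing edge in $\Omega_f$, namely the one in the direction of $f$.
\end{itemize}
When we sum over a box, the symbols on its internal edges cancel. Hence for $e=(u,u')$, the outputs for $e$ in the box of $u$ and the shares of $e$ in the box of $u'$ have the same total. By linearity these totals form a transcript of $\Pi$ with the given message. So $D$ decodes, and the rate is at least $n/(4w)-o(n)$.

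We turn to secrecy. If a box of relays has both a horizontal and a vertical crossing, choose as its \emph{hub} a node where two such crossings meet. Every horizontal crossing meets every vertical one, so all crossings of the box are joined to the hub by untapped paths inside the box. In any other box choose any node as the hub. Hubs appear only in the analysis.

Call a row edge $e=(u,u')$ of $\cG_{n'}$ \emph{good} if
\begin{itemize}
\item $\Omega_e$ contains an untapped undirected path from the left side of the box of $u$ to the right side of the box of $u'$, where the sides of $\{S\}$ and $\{D\}$ are these nodes themselves; and
\item each of these two boxes that consists of relays has a vertical crossing.
\end{itemize}
Define good column edges symmetrically, and let $A^*$ be the set of edges that are not good. The path in the first condition contains a horizontal crossing of each relay box involved. So if $e$ is good, the two hubs are joined by an untapped undirected path in $\Omega_e$.

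Suppose that $\Pi$ is secure against $A^*$. Given $m$, choose $\rho$ so that $\xi=\xi(m,\rho)$ vanishes on $A^*$. For each good $e$, let the $e$-symbols equal $\xi_e$ along a simple untapped path in $\Omega_e$ between the hubs, whatever the directions of its edges. Let all other symbols be zero. In the second step above, let the hub of $u$ use the keys $\rho_u$ and let all other nodes use zero keys. Then each hub has the shares and outputs that its node has in $\xi$, and all other shares and outputs are zero. This is a valid run of the simulation with message $m$, and it vanishes on $A$. By (\ref{crit}), the simulation is secure against $A$.

It remains to show that $A^*$ is $p_0$-bounded. Goodness of $e$ asks for at most three crossings. Each is a crossing of a rectangle at least $w$ nodes wide and at most $4w$ nodes long, if we regard a terminal as one extra line of nodes. So $\Pr\{e\in A^*\}\le3q_0=p_0^7$. This event depends only on the wiretaps in $\Omega_e$. The sets $\Omega_e$ and $\Omega_f$ are disjoint unless $e$ and $f$ share a relay, and each $e$ shares a relay with at most six other edges. Any edge set $F$ of $\cG_{n'}$ therefore contains at least $|F|/7$ edges with pairwise disjoint $\Omega_e$. It follows that $\Pr\{F\subset A^*\}\le p_0^{|F|}$.
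\end{proof}

\section{Conclusion}
We have studied secure network coding against a random wiretap set that contains a constant fraction of all edges. With keys generated inside the network, meshes retain almost all of their multicast capacity when the fraction is small, apart from a logarithmic term. On the acyclic grid, the cut-set bound with backward edges gives the secrecy capacity up to an absolute constant factor and an additive $o(n)$ for every fixed $p$, and linear rate is possible exactly when $p<1/2$. We have not determined the best constant, and we have made no attempt to keep the field size or block length small. It would be interesting to know whether the growth condition M2 can be removed, since in an expanding network regions no longer have small boundaries.

\end{document}
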